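\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Minimum $\Delta v$ for Responsive On-Orbit Servicing:\\ A Scaling Law for Servicers, Spares, and Depots\\ under Two-Body Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A permanent on-orbit servicing (OOS) infrastructure buys short waiting times with propellant. This paper determines, up to a constant factor, the least $\Delta v$ per repair that achieves a required mean waiting time. The minimum is taken over all depot orbits, dispatching rules, and trajectories. A single four-term formula covers any numbers of servicers, depots, and spares per servicer, and regular customer populations of every dimension. The model has exact two-body dynamics, unrestricted thrust, Poisson failures, instantaneous repairs, and stocked depots that do not maneuver. The required waiting time and the servicer time available per failure must exceed a constant. For uniformly distributed customers on a circular orbit and a fixed fleet, explicit bounds are derived in the limit where both times are long. They give the exact leading constant in light traffic, and also in heavy traffic for one-spare servicers with no more depots than servicers. In the latter case drifting depots are asymptotically optimal, while depots on the customers' own orbit are worse by an unbounded factor.
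\end{abstract}

\section*{Nomenclature}
\begin{tabular}{@{}l@{\quad=\quad}l@{}}
$A$ & regularity constant of the customer population\\
$a_j,\ s_j,\ w_j$ & failure time, repair time, and waiting time of failure $j$\\
$D$ & number of depots\\
$k$ & dimension of the family of customer orbits, excluding phase\\
$m$ & number of servicers\\
$n$ & permitted mean number of waiting failures, $\lambda W$\\
$q$ & number of spares a servicer can carry\\
$W$ & mean waiting time requirement\\
$y,\ \theta,\ \omega$ & slow orbital elements, phase, and mean motion\\
$\delta^*$ & minimum $\Delta v$ per repair\\
$\kappa$ & one third of the circumference of a circular customer orbit\\
$\lambda$ & system-level failure rate\\
$\tau$ & $\min(W,m/\lambda)$\\
$\|\cdot\|$ & distance to the nearest integer
\end{tabular}

\section{Introduction}

Reusable servicers supplied from orbital depots could repair satellites as their failures occur. Ho et al.~\cite{Ho} developed a queueing and inventory model for such an infrastructure. Their system has one servicer that carries one spare and serves failures in order of occurrence. In their example, the depot lies on the geosynchronous orbit and the servicer flies minimum-time phasing maneuvers. As the depot grows, the mean waiting time falls to a no-stockout floor that further stock cannot lower. They name multi-spare servicers and more varied fleets among the possible extensions.

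The height of that floor is set by the architecture and by the propellant spent. Later studies have optimized these choices numerically, using rolling-horizon logistics models~\cite{Sarton}, facility location~\cite{Shimane}, joint routing and trajectory design~\cite{Choi}, and approximate dynamic programming~\cite{Patnala}; Ref.~\cite{Review} surveys the field. Such methods solve given instances. To our knowledge, no result states how well the best possible architecture can perform, or how that performance depends on its size.

For terrestrial vehicles, Bertsimas and van Ryzin~\cite{BvR1,BvR2} answered the corresponding question up to constant factors. Their theory has been extended to double integrators~\cite{Savla} and to demands that translate at a common velocity~\cite{Bopardikar}, and Adler et al.~\cite{Adler} treat tours of fixed targets under general vehicle dynamics. These results concern travel time under a bound on speed or control, and they do not apply in orbit. There, coasting is free, the scarce resource is velocity change, and customers on different orbits drift apart while they wait.

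This paper answers the orbital question for two-body dynamics, Poisson failures, stocked passive depots, and instantaneous repairs. Suppose the customer orbits form a regular $k$-dimensional family, and let $m$ servicers of capacity $q$ operate from $D$ depots. When $W$ and $m/\lambda$ exceed a constant, the least $\Delta v$ per repair that gives mean waiting time $W$ is within a constant factor of
\begin{equation}\label{law}
F=\frac{1}{(m+\lambda W)^{1/k}}+\frac{1}{(mW)^{1/(k+1)}}
+\frac1q\left[\frac{1}{D^{1/k}}+\frac{1}{\{D(W+qm/\lambda)\}^{1/(k+1)}}\right].
\end{equation}
Throughout the paper, terms with exponent $\pm1/k$ are omitted when $k=0$. For the circular orbit of Ref.~\cite{Ho}, we also obtain explicit asymptotic constants.

Several ingredients have earlier sources. Counting the neighbors seen by a new failure follows Ref.~\cite{BvR1}. Counting discretized routes follows Arias-Castro et al.~\cite{Arias} and Ref.~\cite{Adler}. The factor $1/q$ comes from the radial bound of Haimovich and Rinnooy Kan~\cite{HRK}, and one of our policies shares spares by a variant of linear probing~\cite{Knuth}. Letting a stock of spares drift past its customers is also a known design idea: Jakob et al.~\cite{Jakob} use it for constellations in low orbit, and depots slightly off the geosynchronous orbit have been proposed commercially. The contributions here are the law in Eq.~\eqref{law}, policies that attain it in every regime, and the exact constants.

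Section~\ref{overview} describes the system. Section~\ref{model} states and proves the scaling law. Section~\ref{example} treats the geosynchronous orbit, and Section~\ref{conclusion} concludes. The maneuver estimates are proved in the Appendix.

\section{Overview of the Servicing System}\label{overview}

The system consists of customers, $m$ servicers, and $D$ depots, all moving in the field of a point mass. Customers and depots coast. A servicer may apply any combination of impulses and continuous thrust, and its $\Delta v$ is the total magnitude applied. It repairs a failure by matching the customer's position and velocity and using one spare. It holds at most $q$ spares and obtains new ones only by a rendezvous with a depot.

The designer chooses the depot orbits, the initial states of the servicers, and a policy. The policy may be randomized and may use the entire past, but it does not know future failures. It may reorder, postpone, or group repairs, redirect a servicer in flight, and park servicers anywhere.

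Depots are assumed to be in stock, as in the no-stockout case of Ref.~\cite{Ho}. Loading is instantaneous, and so are repairs until Section~\ref{example}. Stockouts, positive repair times, and thrust limits only restrict the policy, so all lower bounds below remain valid in their presence.

\section{Analytical Model}\label{model}

This section formulates the problem, derives three lower bounds, and constructs policies that match them.

\subsection{Problem Statement}

We use equinoctial elements~\cite{Broucke}. The \emph{orbit} $y\in\mathbb R^5$ consists of the mean motion $\omega$, in revolutions per unit time, and the eccentricity and inclination vectors. The \emph{phase} $\theta\in\mathbb R/\mathbb Z$ is the mean longitude in revolutions. These are smooth coordinates on the elliptic states that are not retrograde equatorial, and $y$ ranges over a convex open set $\mathcal Y$. A \emph{slot} $z=(y,\varphi)$ is the coasting point with orbit $y$ and phase $\theta_z(t)=\varphi+\omega t$.

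Failures begin at time zero and form a Poisson process of rate $\lambda$. Each occupies an independent random slot $Z=(\psi(X),\Phi)$. The population is \emph{regular of dimension} $k\in\{0,\dots,5\}$ if, for some $A\ge1$:
\begin{itemize}
\item $(X,\Phi)$ has density at most $A$ on $[0,1]^k\times\mathbb R/\mathbb Z$;
\item $\psi:[0,1]^k\to\mathcal Y$ is Lipschitz;
\item $\{x:|\psi(x)-y|\le\rho\}$ has volume at most $A\rho^k$ for all $y$ and $\rho>0$.
\end{itemize}
A single orbit has $k=0$. Circular orbits of one radius and one nonzero inclination, with uniformly distributed nodes, have $k=1$. A cloud spread in all elements has $k=5$. We treat $X$ as observed; if $\psi$ is not injective, a policy can sample $X$ from its conditional law.

Failure $j$ occurs at time $a_j$, is repaired at time $s_j$, and waits $w_j=s_j-a_j$. Let $U(T)$ be the total $\Delta v$ spent by time $T$. The performance measures are
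\[
\bar w=\limsup_{T\to\infty}\frac{\E\sum_{a_j\le T}w_j}{\lambda T},
\qquad
\bar\delta=\limsup_{T\to\infty}\frac{\E U(T)}{\lambda T}.
\]
Let $\delta^*$ be the infimum of $\bar\delta$ over all designs with $\bar w\le W$.

\begin{theorem}\label{main}
For every regular population there are constants $c,C,T_0>0$ such that
\[
cF\le\delta^*\le CF
\]
for all integers $m,q,D\ge1$ and all $\lambda,W$ with $W\ge T_0$ and $m/\lambda\ge T_0$. Here $F$ is given by Eq.~\eqref{law}.
\end{theorem}

The first term of $F$ pays for changing orbits between repairs, and the second for reaching the correct phase in time. The second term does not involve $\lambda$, and halving it requires multiplying $mW$ by $2^{k+1}$. The bracket contains the same two costs for depot visits, shared among $q$ spares. When $k\ge1$, its first term is a floor that no amount of waiting removes.

Units are fixed throughout. The symbols $K,K_1,\dots$ and the constants implicit in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on the population and the units. Put $n=\lambda W$, $\tau=\min(W,m/\lambda)$, and
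\[
V(\rho,h)=\rho^k\min(1,\rho h),\qquad
G(N,h)=\max\{N^{-1/k},(Nh)^{-1/(k+1)}\}.
\]
For $N,h\ge1$ we have $G(N,h)\le1$ and $NV(G(N,h),h)=1$. Moreover, $NV(\rho,h)\gtrsim1$ implies $\rho\gtrsim G(N,h)$. Since $mW\le(m+n)\tau\le2mW$,
\[
F\asymp F_1+F_2,\qquad F_1=G(m+n,\tau),\qquad F_2=\frac1qG(D,W+qm/\lambda).
\]

\subsection{Lower Bounds}

\subsubsection{Maneuver Submodel}

The separation of two slots at time $t$, for a time allowance $h$, is
\[
d_{t,h}(z,z')=|y-y'|+\frac{\|\theta_z(t)-\theta_{z'}(t)\|}{h}.
\]
This is a metric. Because $\omega$ is a coordinate of $y$, and by regularity,
\begin{equation}\label{basic}
d_{t',h}\le\Bigl(1+\frac{|t-t'|}{h}\Bigr)d_{t,h},
\qquad
\Prob\{d_{t,h}(Z,z)\le\rho\}\lesssim V(\rho,h)
\end{equation}
for every fixed $z$ and $t$.

\begin{lemma}\label{maneuver}
Let $Y\subset\mathcal Y$ be compact. The following hold with constants, including $\Delta_0>0$, that depend on $Y$.

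(a) Suppose a vehicle occupies a slot $z$ with orbit in $Y$ at time $t$, and spends $\Delta\le\Delta_0$ between $t$ and an earlier or later time $t'$. Then at $t'$ it occupies a slot $z'$ with $d_{t,h}(z,z')\lesssim\Delta$ for all $h\ge\max(1,|t-t'|)$. The restriction on $\Delta$ is unnecessary if both orbits lie in $Y$.

(b) If the orbits of $z$ and $z'$ lie in $Y$, then for all $t$ and $h>0$ there is a transfer from $z$ at time $t$ to $z'$ at time $t+h$ with
\[
\Delta v\lesssim(1+1/h)|y-y'|+\|\theta_z(t)-\theta_{z'}(t)\|/h .
\]
\end{lemma}

\subsubsection{Queueing Submodel}\label{queue}

Assume $\tau\ge1$. Fix a design with $\bar w\le W$ and a number $\delta>\bar\delta$. Let $Q(t)$ be the number of waiting failures. We have $\int_0^TQ\le\sum_{a_j\le T}w_j$, so $\E Q(T)$ stays bounded along some sequence $T\to\infty$. Along this sequence, the expected number of repairs completed by $T$ is $\lambda T-O(1)$.

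The \emph{average} of a quantity is its expected sum over these repairs, divided by $\lambda T$. A \emph{fraction} is the average of an indicator. We omit terms that vanish along the sequence, and may therefore discard a bounded number of repairs of each servicer.

For repair $j$, let $i$ be the preceding repair of the same servicer, and let $\Delta_j$ be the $\Delta v$ spent between them. The averages of $w_j$, $\Delta_j$, and $s_j-s_i$ are at most $W$, $\delta$, and $m/\lambda$, respectively.

An \emph{encounter} is a pair consisting of a new failure and an object present just before it, where an object is a servicer or a waiting failure. Suppose each object marks a set of slots, determined by the past, that has probability at most $p$. New failures are independent of the past. Hence the expected number of encounters by time $T$ in which the new failure falls in the marked set is at most
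\begin{equation}\label{encounter}
p\lambda\int_0^T\{m+\E Q(t)\}\,dt\le p\,\{m+n+o(1)\}\,\lambda T .
\end{equation}
We attach an encounter to each repair $j$. If $a_j>s_i$, it consists of $j$ and its servicer. Otherwise, the later of failures $i$ and $j$ occurs while the other is waiting, and we take this pair. Different repairs receive different encounters.

\begin{proposition}\label{p1}
$\delta\gtrsim G(m+n,W)$.
\end{proposition}

\begin{proof}
We may assume $4\delta\le\Delta_0$, since $G\le1$. At least half of the repairs have $w_j\le4W$ and $\Delta_j\le4\delta$. For such a repair, both the encounter time $t$ and the flight from $\max(s_i,a_j)$ to $s_j$ lie in $[a_j,s_j]$. By Lemma~\ref{maneuver}(a) and Eq.~\eqref{basic}, the two members of its encounter have $d_{t,4W}\le K\delta$. Equations~\eqref{basic} and~\eqref{encounter} now give $(m+n)V(K\delta,4W)\gtrsim1$.
\end{proof}

\subsubsection{Coupling between Queueing and Phasing}

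Proposition~\ref{p1} gives $\delta\gtrsim F_1$ when $n\le m$. When $n>m$, it misses a constraint. Two waiting customers may pass close to each other, but this helps only if a servicer is there at that moment. To capture this effect we count whole routes.

\begin{proposition}\label{p2}
If $n>m$, then $mW\delta^{k+1}\gtrsim1$.
\end{proposition}

\begin{proof}
Here $\tau=m/\lambda<W$. A \emph{chain} of length $N\ge0$ consists of distinct failures, indexed $0,\dots,N$ with $a_0\le T$, an integer $u_0\in[0,T/\tau]$, and positive integer labels $(\alpha_i,\beta_i,\gamma_i)$ for $1\le i\le N$. With $u_i=u_{i-1}+\alpha_i-1$, the failure times and slots must satisfy
\begin{equation}\label{chain}
u_i\tau-\gamma_iW\le a_i\le(u_i+1)\tau,
\qquad
d_{u_i\tau,\,\alpha_i\tau}(z_{i-1},z_i)\le K\beta_i\delta .
\end{equation}
By Lemma~\ref{maneuver}(a) and Eq.~\eqref{basic}, for a suitable $K$ the repairs of one servicer up to time $T$ form a chain, with
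\[
u_i=\lfloor s_i/\tau\rfloor,\qquad
\beta_i=1+\lfloor\Delta_i/\delta\rfloor,\qquad
\gamma_i=1+\lfloor w_i/W\rfloor .
\]
In these actual chains, each of the three labels has average at most 2.

Fix $u_0$, the labels, and the preceding failure. By Eq.~\eqref{basic}, the pairs $(a_i,z_i)$ allowed by Eq.~\eqref{chain} have Poisson intensity
\[
\lesssim\lambda\gamma_iW\,(\beta_i\delta)^{k+1}\alpha_i\tau
=mW\delta^{k+1}\,\alpha_i\beta_i^{k+1}\gamma_i .
\]
Multiply this bound by $e^{-\alpha_i-\beta_i-\gamma_i}$ and sum over the three labels. The result is at most $\zeta/2$, where $\zeta=K_1mW\delta^{k+1}$. Define
\[
\Xi=\sum_{\text{chains}}\zeta^{-N}\exp\Bigl\{-\sum_{i=1}^N(\alpha_i+\beta_i+\gamma_i)\Bigr\}.
\]
The expected sum of a nonnegative function over tuples of distinct Poisson points equals its integral against the product intensity~\cite[Ch.~4]{Last}. Integrating out the failures from last to first gives
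\[
\E\Xi\le\lambda T(1+T/\tau)\sum_{N\ge0}2^{-N}.
\]

Each actual chain contributes one term to $\Xi$, so it satisfies
\[
N\log(1/\zeta)\le\sum_i(\alpha_i+\beta_i+\gamma_i)+\log(1+\Xi).
\]
Sum over the servicers, take expectations, and divide by $\lambda T$. Jensen's inequality gives $\E\log(1+\Xi)=O(\log T)$. Therefore $\log(1/\zeta)\le6$.
\end{proof}

\subsubsection{Depot Submodel}

\begin{proposition}\label{p3}
$\delta\gtrsim F_2$.
\end{proposition}

\begin{proof}
We may assume $4q\delta\le\Delta_0$, since $F_2\le1/q$. For each repair, consider the $\Delta v$ spent and the time elapsed since the servicer last visited a depot. At most $q$ repairs share that visit, so the averages are at most $q\delta$ and $qm/\lambda$. For at least a quarter of the repairs, these two quantities and $w_j$ are at most $4q\delta$, $4qm/\lambda$, and $4W$, respectively.

Put $h=4(W+qm/\lambda)$. By Lemma~\ref{maneuver}(a) and Eq.~\eqref{basic}, each such failure is within $d_{a_j,h}$-distance $Kq\delta$ of a depot. The depot slots are fixed in advance, so $DV(Kq\delta,h)\gtrsim1$.
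\end{proof}

Propositions~\ref{p1}--\ref{p3} prove the lower bound in Theorem~\ref{main}.

\subsection{Solution Method}

For $W\ge1$ and $m/\lambda\ge64A$, we construct designs with $\bar w\lesssim W$ and $\bar\delta\lesssim F$. Replacing $W$ by a fixed fraction of itself changes $F$ by a bounded factor, so this proves the upper bound for a suitable $T_0$. Two policies are used, according to how quickly a servicer consumes its load. Both rely on one routing rule.

\subsubsection{Sweeping a Box}

A \emph{$(\rho,H)$-box} is a set of slots whose parameters $x$ lie in a cube of side $\lesssim\rho$ and whose current phases lie in an arc of length $\lesssim\min(1,\rho H)$. The mean motions in a box differ by $\lesssim\rho$. It therefore remains a box, with a larger constant, for a time $\lesssim H$. Volumes are measured in the coordinates $(x,\theta)$ and are preserved by coasting. A \emph{snake order} lists the cubes of a grid so that consecutive cubes are adjacent.

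\begin{lemma}\label{sweep}
Let $M\ge1$, $1\le N_0\le H$, $\rho=G(M,H)$, and $\varepsilon=G(MN_0,H/N_0)$. Then $\rho\le N_0\varepsilon$. A vehicle in a $(\rho,H)$-box can visit any $N$ slots of the box and finish at a prescribed slot of the box, using hops of duration $h$ with $(N+1)h\le H$, at a cost
\[
\Delta v\lesssim(N+N_0)\,\varepsilon\,\Bigl(1+\frac{H}{N_0h}\Bigr).
\]
\end{lemma}

\begin{proof}
The definition of $G$ gives $\varepsilon\le\rho$ and $(\rho/\varepsilon)^k\le N_0$, with $\rho=\varepsilon$ if $k=0$. Hence $\rho\le N_0\varepsilon$. With $\ell=\min(1,\rho H)$, it also gives $\rho^k\ell=1/M\le\varepsilon^{k+1}H$. Cut the cube into $B\lesssim(\rho/\varepsilon)^k$ subcubes of side at most $\varepsilon$, and treat them in snake order. We have $B\lesssim N_0$ and $B\ell\lesssim\varepsilon H$.

Consider a subcube with $N'$ targets. When its turn comes, lift their phases to a real interval of length $\lesssim\ell$, in a frame that rotates with one of them. The lifted phases move at speeds at most $K\varepsilon$. Always fly to the remaining target with the smallest lifted phase.

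Let $b_i$ be this smallest phase at the start of hop $i$. Then $b_{i+1}\ge b_i-K\varepsilon h$ and $b_{N'}-b_1\lesssim\ell+N'\varepsilon h$. It follows that
\[
\sum_i|b_{i+1}-b_i|\lesssim\ell+N'\varepsilon h .
\]
The phase gap at the start of hop $i+1$ is at most $|b_{i+1}-b_i|+K\varepsilon h$. By Lemma~\ref{maneuver}(b), the hops inside the subcube cost $\lesssim N'\varepsilon(1+1/h)+\ell/h$.

There are at most $B+1$ other hops. Each has phase gap $\lesssim\ell$, and their orbit changes total $\lesssim B\varepsilon+\rho\lesssim N_0\varepsilon$. The whole route thus costs $\lesssim(N+N_0)\varepsilon(1+1/h)+\varepsilon H/h$. The claim follows because $H\ge N_0$.
\end{proof}

\subsubsection{Escort Policy for $qm/\lambda\le64AW$}

In this regime servicers reload often, so they travel with drifting depots. Divide time into \emph{epochs} of length $\Theta=\min(W,qm/\lambda)$. Then $\Theta\asymp qm/\lambda$ and $\Theta\ge q$. Set
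\[
M=mW/\Theta,\quad \rho=G(M,\Theta),\quad \varepsilon=G(Mq,\Theta/q),\quad R=\max\{\rho,G(D,W)\}.
\]
Since $Mq\asymp n\gtrsim m$, we have $\varepsilon\asymp F_1$. Lemma~\ref{sweep} gives $\rho\le q\varepsilon$, and hence $R\lesssim qF$.

\paragraph{Depots.}
Cut $[0,1]^k$ into $J=\lfloor1/R\rfloor^k$ equal cubes, called \emph{regions}. The definition of $R$ gives
\begin{equation}\label{R}
J\le R^{-k}\le\min(D,M),\qquad \min(m,D)\,WR^{k+1}\ge1 .
\end{equation}
Let $L=\max\{1,\lfloor\min(m,D)/J\rfloor\}$. Then $JL\le D$ and $L\ge1/(2RW)$.

For each region, take its central orbit, increase the mean motion by $K_2R$, and place $L$ equally spaced depots on the resulting orbit. For suitable constants $K_2$ and $K_3\ge1$, these depots gain phase on every slot of the region at a rate between $R$ and $K_3R$. As $R\le1$, their orbits lie in a fixed compact set.

\paragraph{Escorts.}
A \emph{shift} consists of $P=\lceil1/(R\Theta L)\rceil$ epochs, so it lasts at most $3W$. If $m\ge J$, give each depot $\lfloor m/(JL)\rfloor\ge1$ servicers as permanent escorts.

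If $m<J$, then $L=1$. Divide the snake order of regions among the servicers, giving each at most $\lceil J/m\rceil$ consecutive regions. Each servicer moves back and forth through its regions. It alternates between escorting a depot for one shift and flying to the next depot in one shift. A flight costs $\lesssim R+1/(P\Theta)\lesssim R$. By Eq.~\eqref{R}, a complete cycle takes time
\[
\lesssim(J/m)P\Theta\le(J/m)(\Theta+1/R)\le2W .
\]

Put $b=\min(1/2,K_3R\Theta)$. A \emph{chance} for a slot $z$ is a pair of an epoch and an escort in the region of $z$, such that the escorted depot is within phase distance $b$ of $z$ when the epoch starts. If $b=1/2$, every depot of the region meets this condition in every epoch. If $b<1/2$, a depot meets it whenever it passes $z$ during the epoch, and it cannot pass twice in one epoch. A shift contains at least $\lfloor PR\Theta L\rfloor\ge PR\Theta L/2$ passages.

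In either case, $\gtrsim PbL$ pairs of an epoch and a depot meet the condition in each shift. Thus $z$ has $\gtrsim Pbm/J$ chances per shift if $m\ge J$, and $\gtrsim Pb$ chances per cycle if $m<J$. Consequently, every time window of length $K_4W$ gives every slot
\begin{equation}\label{chances}
\gtrsim\frac{bmW}{J\Theta}=\frac{bM}{J}\quad\text{chances.}
\end{equation}

\paragraph{Selection of failures.}
Cut each region into $\lceil R/\rho\rceil^k$ equal cubes. At the start of an epoch, each escort draws one cube of its region uniformly. It also draws an arc of length $\ell=\min(1,\rho\Theta)$ whose center is uniform within distance $b$ of its depot. All draws are independent. The escort claims every unclaimed failure in the resulting $(\rho,\Theta)$-box, with ties broken by a fixed rule, and repairs these failures during the epoch.

Since $b\ge\ell/2$, each chance for $z$ results in a box covering $z$ with probability at least
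\[
\Bigl(\frac{\rho}{2R}\Bigr)^k\frac{\ell}{4b}\gtrsim\frac{J}{bM}.
\]
By Eq.~\eqref{chances}, each window covers $z$ with probability bounded away from zero, independently over disjoint windows. Therefore $\bar w\lesssim W$.

\paragraph{Cost.}
At the start of an epoch, let $g(z)$ be the time since $z$ was last covered in an earlier epoch, or since time zero if it never was. This variable is independent of the present draws, and $\E g(z)^2\lesssim W^2$. Given all draws, the number $N$ claimed by an escort is dominated by a Poisson variable of mean $A\lambda\int_{\text{box}}g$. The box has volume $\lesssim1/M$, and $n/M\le q$. The Cauchy--Schwarz inequality therefore gives $\E N^2\lesssim q^2$.

If $N>0$, the escort makes $\nu=\lceil N/q\rceil$ round trips of duration $\Theta/\nu$. Each trip devotes a third of its time to the outward leg, a third to a sweep, and a third to the return. Throughout the epoch, the box is within $\lesssim R$ of the depot in orbit and $\lesssim R\Theta$ in phase. Each leg thus costs $\lesssim\nu R$. The sweep costs $\lesssim\nu q\varepsilon$, by Lemma~\ref{sweep} with $N_0=q$ and $h=\Theta/(3\nu q)$.

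The expected cost per servicer and epoch is $\lesssim(1+\E\nu^2)(R+q\varepsilon)\lesssim qF$. Hence $\bar\delta\lesssim mqF/(\lambda\Theta)\lesssim F$.

\subsubsection{Station Policy for $qm/\lambda>64AW$}

In this regime a load lasts much longer than a customer may wait. Servicers therefore wait among the customers and take turns reloading.

We use the following \emph{$(M,H)$-grid}, for $M,H\ge1$. With $\rho=G(M,H)$, cut $[0,1]^k$ into $J=\lfloor1/\rho\rfloor^k\le M$ equal cubes. Place $L=\lfloor M/J\rfloor$ equally spaced slots, called \emph{stations}, on the central orbit of each cube. Then $M/2\le JL\le M$ and $1/L\asymp\min(1,\rho H)$. A station's \emph{territory} consists of the slots of its cube for which it is currently the nearest station in phase. This is a $(\rho,H)$-box of volume $1/(JL)$.

Put $N_0=\max(1,n/m)$, so that $N_0\le q$ and $W/N_0=\tau$. Divide time into \emph{periods} of length $W$. Every failure will be repaired in the period after it occurs, so $\bar w\le2W$. First assume $m\ge2$.

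\paragraph{Reloading.}
Use the $(m/2,W)$-grid, which has $S=JL\in[m/4,m/2]$ stations. Set $\rho=G(m/2,W)$ and $\varepsilon=G(mN_0/2,\tau)\asymp F_1$. Two servicers at each station alternate on duty, in shifts of length
\[
\Theta=W\lfloor qm/(32An)\rfloor\ge2W .
\]
Note that $\Theta\asymp qm/\lambda$. Place the depots at the stations of the $(D,\Theta)$-grid.

A servicer begins its shift with $q$ spares and finishes its repairs one period after the shift ends. It then has time at least $\Theta/2$ for a round trip to a depot, which costs $\lesssim G(D,\Theta)\lesssim qF_2$. A shift contains $\lambda\Theta\asymp mq$ failures on average, so reloading costs $\lesssim F_2$ per failure.

\paragraph{Assignment.}
Number the stations cube by cube in snake order, and by phase within each cube. The \emph{home} of a failure is the station in whose territory it occurs. Commit to the failure a spare from the station nearest in number to its home whose on-duty servicer still has an uncommitted one. If no such station exists, the home servicer must fetch a spare from a depot.

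Each servicer divides the next period into four quarters, each of which starts and ends at its station. In the first, it sweeps the home failures committed to it. In the second and third, it serves the failures committed to it from lower-numbered and higher-numbered homes, respectively. In the fourth, it fetches and delivers spares if required; in that event it is empty by then. Within each of the last three quarters, the failures are served by separate round trips of equal duration.

\paragraph{Cost of home repairs.}
By Lemma~\ref{sweep} with $h=W/\{4(N+1)\}$, a sweep of $N\ge1$ failures costs $\lesssim\varepsilon(N+N_0)^2/N_0$. Nothing is spent if $N=0$. The count $N$ is dominated by a Poisson variable of mean $\lesssim n/m$. Whether $n\ge m$ or $n<m$, the expected cost is therefore $\lesssim\varepsilon n/m$ per station and period. This is $\lesssim F_1$ per failure.

\paragraph{Cost of the other repairs.}
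Give weight $\rho L$ to the first and last stations of each cube, and weight $\rho$ to the others. The total weight lies between $S\rho$ and $3S\rho$. Since $1/W\lesssim\rho L$, the $d_{t,W}$-distance between consecutive stations is always $\lesssim$ the weight of either one. For an interval $I$ of stations, let $\chi(I)$ be its weight, and let $N_I$ be the number of failures in the shift whose home is in $I$.

At the end of a shift, consider a maximal interval $I$ of stations whose spares are all committed. The stations adjacent to $I$ had spares available throughout. A failure with home in $I$ was therefore committed to a station in or adjacent to $I$, and no failure with home outside $I$ was committed to $I$. In particular, $N_I\ge q|I|$.

Every failure not committed at home belongs to such an interval $I$, and it lies at $d_{t,W}$-distance $\lesssim\chi(I)$ from its servicer's station. Fetching occurs only if $I$ contains all stations. A depot is then at distance $\lesssim G(1,W)\lesssim S\rho\le\chi(I)$.

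Failures that share one of a servicer's last three quarters belong to the same interval $I$. Each round trip thus lasts at least $W/(4N_I)$ and costs $\lesssim N_I\chi(I)$. Summing over all intervals, the cost per shift is
\[
\lesssim\sum_I\chi(I)\,N_I^2\,\mathbf 1\{N_I\ge q|I|\}.
\]
The variable $N_I$ is Poisson with mean at most $A\lambda\Theta|I|/S\le q|I|/8$. Hence
\[
\E\bigl[N_I^2\,\mathbf 1\{N_I\ge q|I|\}\bigr]\lesssim\E e^{N_I-q|I|/2}\le e^{-q|I|/4}.
\]
Each station lies in at most $l$ intervals of length $l$, so the expected cost per shift is $\lesssim S\rho\le mq\varepsilon$. This is again $\lesssim F_1$ per failure.

\paragraph{One servicer.}
If $m=1$, place a depot at the single station of the $(1,W)$-grid. Serve the $N$ failures of a period in $\lceil N/q\rceil\le1+N/N_0$ sweeps from this depot, with $h=W/(2N)$. By Lemma~\ref{sweep}, the cost is $\lesssim F_1(N+N_0)^3/N_0^2$ for $N\ge1$, and zero for $N=0$. Its expectation is $\lesssim nF_1$. This completes the proof of Theorem~\ref{main}.\hfill$\square$

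\section{Application Example}\label{example}

This section considers failures distributed uniformly on one circular orbit of radius $r$, called the \emph{ring}. The geosynchronous orbit is the main example. Repairs may now take a fixed time $\sigma\ge0$, which is included in the waiting time. Put
\[
\kappa=2\pi r/3 .
\]

\begin{theorem}\label{ring}
Fix $m,q,D$, and $\sigma$, and let $\tau=\min(W,m/\lambda)\to\infty$.

(a) At every load,
\[
\{1-o(1)\}\frac{4\kappa}{9(m+n)\tau}\le\delta^*\le\{1+o(1)\}\frac{\kappa}{\min(m,D)\,W}.
\]
The upper bound is achieved by drifting depots and servicers that carry one spare.

(b) If $n=\lambda W\to0$, then $\delta^*\sim4\kappa/(9mW)$.

(c) If $n\to\infty$, $q=1$, and $D\le m$, then $\delta^*\sim\kappa/(DW)$.

(d) If $q=1$ and all depots lie on the ring, then every policy with finite mean waiting time has $\bar\delta\ge\{1-o(1)\}\,16\kappa\lambda/(9mD)$.
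\end{theorem}

Two design conclusions hold in this limit. First, when $D\ge m$, one-spare servicers with drifting depots come within a factor $9/2$ of any design with $m$ servicers, whatever its capacity and number of depots. The factor is $9/4$ in heavy traffic. Second, in the setting of part (c), putting the depots on the ring multiplies the $\Delta v$ by at least $\{1-o(1)\}16n/(9m)$, which is unbounded.

Let $\omega_0$ be the mean motion of the ring. We call $\omega-\omega_0$ the \emph{drift} and $\theta-\omega_0t$ the \emph{longitude}. The proof uses the classical first-order cost of phasing in the following form.

\begin{lemma}\label{phasing}
(a) Suppose a vehicle occupies ring slots at both ends of a time interval and spends $\Delta$ during it. As $\Delta\to0$, its drift never exceeds $\{1+o(1)\}\Delta/(2\kappa)$ in magnitude. Its longitude changes by at most $\{1+o(1)\}\Delta(t+K)/(2\kappa)$ in any subinterval of length $t$.

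(b) A transfer of duration $h$ between circular orbits in the plane of the ring, with drifts $u_1,u_2$ and net longitude change $\bar uh$, can be made with
\[
\Delta v\le\kappa\,(|u_1-\bar u|+|\bar u-u_2|)+o(u_{\max})
\]
as $h\to\infty$ and $u_{\max}=\max(|u_1|,|u_2|,|\bar u|)\to0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{ring}]
For the lower bounds we use the notation of Section~\ref{queue} and regard each repair as complete when it starts. For the upper bounds we put $W'=(1-\eta)W$ and let $\eta\downarrow0$ at the end.

\emph{Lower bound in (a).}
We may assume $\delta\le\kappa/\tau$, so that $\delta\to0$. Call a repair good if $\Delta_j\le\sqrt\delta$. The fraction of good repairs is $1-o(1)$. Let $t_j=s_j-\max(s_i,a_j)$, which has average at most $\tau$. For a good repair, let $d_j$ be the longitude distance between the members of its encounter. The servicer covers this distance in time $t_j$.

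By Eq.~\eqref{encounter}, the fraction of repairs that are good and have $d_j\le x$ is at most $2(m+n)x$. The average of $\sqrt{d_j}\,\mathbf 1\{\text{good}\}$ is therefore at least
\[
\int_0^{1-o(1)}\sqrt{\frac{p}{2(m+n)}}\,dp=\frac{2/3-o(1)}{\sqrt{2(m+n)}} .
\]
By Lemma~\ref{phasing}(a) and the Cauchy--Schwarz inequality, the square of this average is at most $\{1+o(1)\}\delta(\tau+K)/(2\kappa)$. The bound follows.

\emph{Upper bound in (a).}
Place $D'=\min(m,D)$ equally spaced depots on a coplanar circular orbit with drift $u=1/(2D'W')$, and give each one servicer. Let $h=\sqrt\tau$. A failure joins the queue of the first depot that subsequently trails it by $uh$ in longitude. The time until it joins is uniform on $[0,2W']$. By the Poisson mapping theorem, the joining times at each depot form a Poisson process of rate at most $\lambda/D'$.

Each queue is served in order. A sortie consists of an outward leg of duration $h$, the repair, and a return leg of duration $h$. Compare the queue with the stationary $M/D/1$ queue of service time $2h+\sigma$. The queueing delay $x$ satisfies $\Prob(x>0)=O(\lambda h)=o(1)$ and, by the Pollaczek--Khinchine formula, $\E x=O(\lambda h^2)=O(1)$. Thus $\bar w\le W'+h+O(1)\le W$ eventually.

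If $x=0$, the two legs have $\bar u=u$ and $\bar u=u(1+\sigma/h)$. By Lemma~\ref{phasing}(b), the sortie costs at most $\{2\kappa+o(1)\}u$. If $x>0$, it costs $O(u(1+x/h))$ by Lemma~\ref{maneuver}(b). Hence $\bar\delta\le\{\kappa+o(1)\}/(D'W')$.

\emph{Part (b).}
The lower bound follows from (a). For the upper bound, place one depot on the ring and park the servicers at $m$ equally spaced ring stations. Each serves the failures nearest its station in order of occurrence. The distance $d$ to a failure is uniform on $[0,1/(2m)]$, so $(\E\sqrt d)^2=2/(9m)$.

Fly outward in time $\sqrt W+W'\sqrt d/\E\sqrt d$. By Lemma~\ref{phasing}(b), the expected cost is at most
\[
\{2\kappa+o(1)\}\frac{(\E\sqrt d)^2}{W'}=\frac{4\kappa+o(1)}{9mW'} .
\]
Return to the station by way of the depot in time $H=Wn^{-1/4}$, at a cost $O(1/H)=o(1/W)$. Service times are $O(H)$ and $\lambda H\to0$, so the mean queueing delay is $O(\lambda H^2)=o(W)$. Thus $\bar w\le W$ eventually.

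\emph{Part (c).}
Only the lower bound remains, and we may assume $\delta\le2\kappa/W$. Fix a small $\eta>0$. Now call a repair good if $\Delta_j\le\delta/\eta$ and $s_j-s_i\le m/(\lambda\eta)$. The fraction of good repairs is at least $1-2\eta$.

Since $q=1$, the servicer loads at some depot $p$ between $s_i$ and $s_j$. Let $u_p$ be the drift of that depot. For a good repair, Lemma~\ref{phasing}(a) gives $\Delta_j\ge\{2\kappa-o(1)\}|u_p|$. It also shows that at time $s_j$ the depot is within longitude $\xi$ of the customer, where $\xi=O(m/(n\eta^2))=o(1)$.

Let $f_p$ be the fraction of repairs that are good and use depot $p$, and put $g_p=\max(f_p-2\xi,0)$. A failure comes within $\xi$ of this depot during the first $w$ time units after it occurs with probability at most $|u_p|w+2\xi$. Hence a fraction at least $g_p-|u_p|w$ of the repairs are good, use $p$, and wait longer than $w$. Integrating over $w$, and summing over the depots with $g_p>0$, we obtain
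\[
W\ge\sum_p\frac{g_p^2}{2|u_p|},\qquad
\delta\ge\{2\kappa-o(1)\}\sum_pg_p|u_p| .
\]
The Cauchy--Schwarz inequality and convexity give
\[
W\delta\ge\{\kappa-o(1)\}\Bigl(\sum_pg_p^{3/2}\Bigr)^2\ge\{\kappa-o(1)\}\frac{(1-2\eta)^3}{D}.
\]
Let $\eta\downarrow0$.

\emph{Part (d).}
We may assume $\delta\le2\kappa\lambda$, so that $\delta\to0$. Each repair has a leg from the preceding depot visit and a leg to the following one. These legs are disjoint because $q=1$. Each covers at least the distance $d_j$ from the customer to the nearest depot, and the fraction of repairs with $d_j\le x$ is at most $2Dx$.

Discard the $o(1)$ fraction of repairs having a leg that costs more than $\sqrt\delta$. The calculation for the lower bound in (a), applied to both legs, gives
\[
\Bigl(2\cdot\frac{2/3-o(1)}{\sqrt{2D}}\Bigr)^2\le\{1+o(1)\}\frac{\delta\,(m/\lambda+2K)}{2\kappa},
\]
which is the stated bound.
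\end{proof}

Table~\ref{tab} evaluates the leading terms for one servicer and one depot, with $r=42{,}164$~km and a mean waiting time of 30 days. The failure rates are the nominal rates for the 50 modules and three reliability levels of Ref.~\cite{Ho}. The drifting depot lies about 470~km below the ring and gains 6~deg per day. The entries indicate the size of the effect, but they omit the $o(1)$ terms and are not certified bounds at these finite parameters.

\begin{table}[ht]
\centering
\caption{Leading terms of Theorem~\ref{ring}, in m/s per repair, for $m=D=1$ and $W=720$ hours.}\label{tab}
\begin{tabular}{rrrrr}
\hline\hline
Mean module & $1/\lambda$, & Any design, & Drifting depot, & Depot on ring,\\
life, hours & hours & lower bound & $q=1$, upper bound & $q=1$, lower bound\\
\hline
20000 & 400 & 9.7 & 34.1 & 109\\
10000 & 200 & 11.9 & 34.1 & 218\\
4000 & 80 & 13.6 & 34.1 & 545\\
\hline\hline
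\end{tabular}
\end{table}

\section{Conclusion}\label{conclusion}

Under the assumptions of Theorem~\ref{main}, Eq.~\eqref{law} gives the optimal tradeoff between waiting time and $\Delta v$ up to a constant factor. The factor does not depend on the number of servicers, their capacity, the number of depots, or the failure rate. On a circular orbit with long time allowances, the leading constant is known exactly in two regimes. In heavy traffic with one depot per servicer, letting the depots drift saves one-spare servicers an unbounded factor. Carrying more spares can then save at most a further factor of $9/4$.

Several questions remain open. The constants in Theorem~\ref{main} are not evaluated, and its policies use instantaneous repairs, unrestricted thrust, and no minimum altitude. The exact constant on the ring is unknown at intermediate loads. The Poisson model omits the finite-source effect of Ref.~\cite{Ho}, and the upper bounds do not cover stockouts. Finally, nodal precession allows orbital planes to be changed by waiting, so a different law should be expected where the Earth's oblateness matters.

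\section*{Appendix: Proofs of the Maneuver Estimates}

\begin{proof}[Proof of Lemma~\ref{maneuver}]
(a) Choose a compact neighborhood $Y'\subset\mathcal Y$ of $Y$. While the orbit is in $Y'$, the elements have bounded derivatives with respect to velocity. A thrust increment $dv$ therefore gives
\begin{equation}\label{gauss}
|dy|\lesssim|dv|,\qquad|d\theta-\omega\,dt|\lesssim|dv|,
\end{equation}
where an impulse is traversed as a segment in velocity space. For small $\Delta_0$, the orbit cannot leave $Y'$. It stays within $\lesssim\Delta$ of $y$, and the phase stays within $\lesssim\Delta(1+|t-t'|)$ of $\theta_z$. The first inequality in Eq.~\eqref{basic} then gives the claim. If both orbits lie in $Y$ and $\Delta>\Delta_0$, then $d_{t,h}\lesssim1\lesssim\Delta$.

(b) We may take $Y$ convex. Put $\eta=|y-y'|+\|\theta_z(t)-\theta_{z'}(t)\|$. First let $h\le1$, and let $\eta$ be smaller than a suitable constant. During $[t,t+h]$, the positions $\mathbf r,\mathbf r'$ of the two slots differ by $\lesssim\eta$, and so do their velocities. Follow the path $(1-s)\mathbf r+s\mathbf r'$, where $s$ increases linearly from 0 to 1.

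The impulses at the two ends are $\lesssim\eta/h$. With $\mathbf g$ denoting gravity, the thrust in between is
\[
\frac2h(\dot{\mathbf r}'-\dot{\mathbf r})+(1-s)\mathbf g(\mathbf r)+s\,\mathbf g(\mathbf r')-\mathbf g\bigl((1-s)\mathbf r+s\mathbf r'\bigr),
\]
which has magnitude $\lesssim\eta/h+\eta$. The total cost is $\lesssim\eta/h$. For larger $\eta$, pass through a bounded number of equally spaced intermediate slots. This proves the claim for $h\le1$ on every compact set. For $1<h\le h_1$, with $h_1$ any fixed constant, transfer in unit time and then coast.

Now let $h>h_1$. Let $\xi\in[-1/2,1/2]$ be the phase of $z'$ relative to $z$ at time $t+h-1$. Then
\[
|\xi|\le\|\theta_z(t)-\theta_{z'}(t)\|+h|y-y'| .
\]
Obtain $z''$ from $z$ by adding $\xi/(h-1)$ to the mean motion and keeping the phase at time $t$. For a large enough $h_1\ge2$, its orbit lies in a fixed compact subset of $\mathcal Y$. The slots $z''$ and $z'$ have the same phase at time $t+h-1$. Transfer to $z''$ in the first unit of time and to $z'$ in the last. The cost is $\lesssim|y-y'|+|\xi|/h$.
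\end{proof}

\begin{proof}[Proof of Lemma~\ref{phasing}]
Let $\mu$ be the gravitational parameter and $\mathcal E$ the specific energy, so that $\omega=(-2\mathcal E)^{3/2}/(2\pi\mu)$. On the ring, $-2\mathcal E=|\mathbf v|^2=\mu/r$. The gradient of $\omega$ with respect to velocity is parallel to $\mathbf v$, and on the ring its magnitude is $3/(2\pi r)=1/\kappa$.

(a) By Eq.~\eqref{gauss}, the orbit stays within $O(\Delta)$ of the ring. The total variation of the drift is therefore at most $\{1+O(\Delta)\}\Delta/\kappa$. The drift vanishes at both ends, so its magnitude never exceeds half of this amount. Integrating the second inequality in Eq.~\eqref{gauss} gives the longitude bound.

(b) Make a Hohmann transfer to a circular orbit of drift $u^*$, where $|u^*|\le2u_{\max}$. Coast there, and finish with a second Hohmann transfer. The two impulses of each transfer are tangential and change the energy in the same direction. The cost is thus
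\[
\{\kappa+O(u_{\max})\}\,(|u_1-u^*|+|u^*-u_2|).
\]
The two transfers take bounded time, so the net longitude change is $u^*h+O(u_{\max})$. It depends continuously on $u^*$. By the intermediate value theorem, it equals $\bar uh$ for some $u^*=\bar u+O(u_{\max}/h)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ho} Ho, K., Wang, H., DeTrempe, P.~A., Sarton du Jonchay, T., and Tomita, K., ``Semi-Analytical Model for Design and Analysis of On-Orbit Servicing Architecture,'' arXiv:1910.03169, 2019.
\bibitem{Sarton} Sarton du Jonchay, T., Chen, H., Gunasekara, O., and Ho, K., ``Framework for Modeling and Optimization of On-Orbit Servicing Operations under Demand Uncertainties,'' arXiv:2103.08962, 2021.
\bibitem{Shimane} Shimane, Y., Gollins, N., and Ho, K., ``Orbital Facility Location Problem for Satellite Constellation Servicing Depots,'' arXiv:2302.12191, 2023.
\bibitem{Choi} Choi, E., and Ho, K., ``Integrated Routing and Trajectory Design for Satellite Servicing,'' arXiv:2604.18826, 2026.
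\bibitem{Patnala} Patnala, S., Mousseau, V., and Abdin, A., ``Event-Based Optimal Planning and Scheduling for Satellite Maintenance Under Stochastic Service Demand,'' arXiv:2612.13294, 2026.
\bibitem{Review} Ho, K., ``Space Logistics Modeling and Optimization: Review of the State of the Art,'' arXiv:2306.01107, 2023.
\bibitem{BvR1} Bertsimas, D.~J., and van Ryzin, G., ``A Stochastic and Dynamic Vehicle Routing Problem in the Euclidean Plane,'' \emph{Operations Research}, Vol.~39, No.~4, 1991.
\bibitem{BvR2} Bertsimas, D.~J., and van Ryzin, G., ``Stochastic and Dynamic Vehicle Routing in the Euclidean Plane with Multiple Capacitated Vehicles,'' \emph{Operations Research}, Vol.~41, No.~1, 1993.
\bibitem{Savla} Savla, K., Bullo, F., and Frazzoli, E., ``Traveling Salesperson Problems for a Double Integrator,'' arXiv:cs/0609097, 2006.
\bibitem{Bopardikar} Bopardikar, S.~D., Smith, S.~L., Bullo, F., and Hespanha, J.~P., ``Dynamic Vehicle Routing for Translating Demands: Stability Analysis and Receding-Horizon Policies,'' \emph{IEEE Transactions on Automatic Control}, Vol.~55, No.~11, 2010.
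\bibitem{Adler} Adler, A., Gal, O., and Karaman, S., ``Agility and Target Distribution in the Dynamic Stochastic Traveling Salesman Problem,'' arXiv:2302.00243, 2023.
\bibitem{Arias} Arias-Castro, E., Donoho, D.~L., Huo, X., and Tovey, C.~A., ``Connect the Dots: How Many Random Points Can a Regular Curve Pass Through?'' \emph{Advances in Applied Probability}, Vol.~37, No.~3, 2005.
\bibitem{HRK} Haimovich, M., and Rinnooy Kan, A.~H.~G., ``Bounds and Heuristics for Capacitated Routing Problems,'' \emph{Mathematics of Operations Research}, Vol.~10, No.~4, 1985.
\bibitem{Knuth} Knuth, D.~E., \emph{The Art of Computer Programming}, Vol.~3, Addison-Wesley, 1973, Sec.~6.4.
\bibitem{Jakob} Jakob, P., Shimizu, S., Yoshikawa, S., and Ho, K., ``Optimal Satellite Constellation Spare Strategy Using Multi-Echelon Inventory Control,'' \emph{Journal of Spacecraft and Rockets}, Vol.~56, No.~5, 2019.
\bibitem{Broucke} Broucke, R.~A., and Cefola, P.~J., ``On the Equinoctial Orbit Elements,'' \emph{Celestial Mechanics}, Vol.~5, 1972.
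\bibitem{Last} Last, G., and Penrose, M., \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.
\end{thebibliography}

\end{document}
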